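\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.4in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of the Minimax Rate for Off-Policy Evaluation in
Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

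\begin{document}
\maketitle

\begin{abstract}
Hu and Wager found that, in a partially observed Markov decision process with
mixing time $t_0$ and policy overlap $\zeta_\pi$, the minimax mean-squared error
for estimating a policy's long-term value from $T$ observations is of order
$T^{-2/(t_0\zeta_\pi+2)}$. We give a short, self-contained proof of both halves
of this result. For the lower bound, we build two systems in which the hidden
dynamics average out exactly, so that telling them apart amounts to finding the
bias of a coin from independent tosses. The bound holds in finite samples, for
any number of trajectories, and with a larger constant than the original. The
upper bound follows from one formula for conditional expectations. Its variance
constant, as originally stated, is too small; we correct it and show that the
correction is needed.
\end{abstract}

\section{Introduction}

A mobile health trial randomizes its participants many times, and the analyst
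often wants to know how they would have fared in the long run under a different
treatment rule. If any past action can affect any later outcome, the cost of
answering grows exponentially with the horizon \citep{kallus2020}. If the
recorded variables form a Markov state with suitable mixing and overlap,
parametric rates are available \citep{liao2021}.

\citet{hu2023} studied the intermediate case of a partially observed Markov
decision process (POMDP), where a Markov state exists but is not fully recorded.
Their main result consists of an upper bound for partial history importance
weighting (their Theorem~2.1 and Corollary~2.2) and a matching lower bound
(their Theorem~3.1).\footnote{Numbers refer to the arXiv version. We do not
treat their auxiliary results on fully observed processes and on confidence
intervals.} In this paper, we give a simpler proof of that result.

The harder half is the lower bound. The outcomes of a POMDP are dependent
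through its hidden state, and so the divergence between two POMDPs is awkward to
compute. We avoid the computation by choosing the instances so that the data are
a function of independent coin tosses. Checking this takes one identity between
transition kernels, and the rest is the Cauchy--Schwarz inequality.

\subsection{Modeling Assumptions}

We observe covariates $X_{i,t}$, actions $W_{i,t}$ and real outcomes $Y_{i,t}$
for independent units $i=1,\ldots,n$ in periods $t=1,\ldots,T$. The index $i$ is
dropped when only one unit is involved. There are finitely many actions, and a
policy $\pi$ takes action $a$ with probability $\pi_a(X_t)$.

\begin{model}[POMDP]\label{mod:pomdp}
Each unit has a state $S_t=(X_t,H_t)$ in a finite set, with $H_t$ unobserved.
Given the history up to and including $(S_t,W_t)$, the law of $(Y_t,S_{t+1})$ is
a time-invariant function of $(S_t,W_t)$. This function is the unit's
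\emph{type}. Types are i.i.d.\ across units.
\end{model}

\begin{assumption}[Sequential ignorability]\label{as:ign}
Given the type, the earlier history and $S_t$, the action $W_t$ is drawn from a
known behavior policy $\pi_0(X_t)$. The initial state is drawn from the unit's
stationary law under $\pi_0$.
\end{assumption}

Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the
lower bound. Each uses one lemma, proved in Appendix~\ref{sec:lemmas}.

\subsection{Related Work}

The closest work is \citet{hu2023}, and we know of no other proof of their
theorem. The estimator is theirs, as is the plan of bounding its bias and its
covariances at short and long lags. They evaluate each of these by a separate
sum over paths, whereas we read all three off one formula. Similar truncated
estimators are analyzed for switchback designs by \citet{jia2023}. For fully
observed processes, \citet{mehrabi2024} match the corresponding lower bound of
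\citet{hu2023}.

From the lower bound of \citet{hu2023} we keep the two policies, the hidden
counter that is cleared by the control action, and the two-point method of
\citet{lecam1973}. Their argument splits the trajectory into runs, couples each
run to a stationary chain, Taylor-expands a $\chi^2$-divergence between Gaussian
mixtures, and counts long runs asymptotically. It also adds up one-period
divergences within a run, although the outcomes there are dependent. Our
instances take a few more lines to define, and then need none of these steps.

The identity that we use instead is an intertwining relation. This is a
classical device for showing that a function of a Markov chain is Markov
\citep{rogers1981,diaconis1990}; our contribution is a hard instance that
satisfies one. Recently, \citet{jajoo2026} reduced a different POMDP evaluation
problem to coin tosses observed with erasures. That paper, like
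\citet{luo2026}, concerns finite horizons and history-dependent behavior
policies.

\section{Upper Bounds via Partial History Weighting}\label{sec:upper}

Fix a target policy $\pi$ and constants $t_0,\zeta_\pi,M_1>0$ and $M_2>M_1^2$.
Write
\[
\rho=e^{-1/t_0},\qquad L=e^{\zeta_\pi},\qquad \alpha=\frac{2}{t_0\zeta_\pi+2}.
\]
Let $P$ and $P_0$ be a unit's state transition matrices under $\pi$ and $\pi_0$.
The following conditions are those of \citet{hu2023}, and are imposed on almost
every type.

\begin{assumption}[Mixing]\label{as:mix}
For all laws $f,f'$ on the state space,
$\|fP-f'P\|_{\mathrm{TV}}\le\rho\|f-f'\|_{\mathrm{TV}}$, and likewise for $P_0$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
For all $a$ and $x$, $\pi_a(x)\le L\,\pi_{0,a}(x)$.
\end{assumption}

\begin{assumption}[Moments]\label{as:mom}
$|\E[Y_t\mid S_t,W_t]|\le M_1$ and $\E[Y_t^2\mid S_t,W_t]\le M_2$.
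\end{assumption}

\begin{definition}
The long-term value $V_i(\pi)$ is the stationary mean outcome of unit $i$ under
$\pi$. The in-sample value is $\overline V(\pi)=n^{-1}\sum_iV_i(\pi)$, and the
population value is $V(\pi)=\E[V_i(\pi)]$.
\end{definition}

For an integer $0\le k<T$, the partial history importance weighted estimator is
\[
\hV(\pi;k)=\frac1{n(T-k)}\sum_{i=1}^n\sum_{t=k+1}^T\omega_{i,t-k:t}\,Y_{i,t},
\qquad
\omega_{i,s:t}=\prod_{u=s}^t
\frac{\pi_{W_{i,u}}(X_{i,u})}{\pi_{0,W_{i,u}}(X_{i,u})},
\]
where an empty product equals $1$. Set $M_*=M_1$ if $Y_t$ and $S_{t+1}$ are
independent given $(S_t,W_t)$ for almost every type. This is the case drawn in
Figure~1 of \citet{hu2023} and used in their variance calculation. Otherwise,
set $M_*=\sqrt{M_2}$.

\begin{theorem}\label{thm:upper}
Under Model~\ref{mod:pomdp} and Assumptions~\ref{as:ign}--\ref{as:mom}, let
$\Gamma=L\{M_2+2M_1M_*/(L-1)\}$. Then
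\begin{equation}\label{eq:upper}
\E\big[(\hV(\pi;k)-\overline V(\pi))^2\big]\le
4M_1^2\rho^{2k}+\frac{\Gamma L^k}{n(T-k)}
+\frac{4M_1M_*}{n(T-k)}\cdot\frac{\rho^k}{1-\rho}.
\end{equation}
The same bound holds for estimating $V(\pi)$ after adding $M_1^2/n$. In
particular, $\hV(\pi;k)$ is consistent for $V(\pi)$ if $n,k\to\infty$ and
$L^k/\{n(T-k)\}\to0$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Fix $C_0>0$ and let $k=\lceil\frac{t_0}{t_0\zeta_\pi+2}\log(C_0nT)\rceil$. If
$0\le k<T$, then the right side of \eqref{eq:upper} is at most
\[
C_1\,\frac{T}{T-k}\,(nT)^{-\alpha},\qquad
C_1=4M_1^2C_0^{-\alpha}
+LC_0^{1-\alpha}\Big(\Gamma+\frac{4M_1M_*}{1-\rho}\Big).
\]
\end{corollary}

The corollary follows by substituting $\rho^{2k}\le(C_0nT)^{-\alpha}$ and
$\rho^k\le L^k\le L(C_0nT)^{1-\alpha}$. The factor $T/(T-k)$ tends to $1$ when
$\log(nT)=o(T)$, for example along a single trajectory.

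\begin{remark}\label{rem:const}
Theorem~2.1 of \citet{hu2023} is \eqref{eq:upper} with $M_*=M_1$ and with the
smaller number $M_2+2M_1^2$ in place of $\Gamma$. That coefficient cannot be
right. Take a single state, and let $\pi$ always choose an action that $\pi_0$
chooses with probability $1/L$. Let the outcomes be i.i.d.\ and independent of
the actions, with mean $M_1$ and second moment $M_2$. The estimator is then
unbiased. Its summands have variance $M_2L^{k+1}-M_1^2$, have covariance
$M_1^2(L^{k+1-j}-1)$ at lags $1\le j\le k$, and are independent at longer lags.
As $k,T-k\to\infty$, its mean-squared error is therefore
\[
(\Gamma+o(1))\,L^k/\{n(T-k)\}.
\]
If $n(T-k)\sim(L/\rho)^k$, the other two terms of \eqref{eq:upper} are of lower
order. So when $M_*=M_1$, no coefficient below $\Gamma$ is valid. The constant
in their Corollary~2.2 must be enlarged for the same reason. That corollary also
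omits the factor $T/(T-k)$, which is needed because the error in this example is
always at least $(L-1)M_2L^k/\{n(T-k)\}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}

Fix one unit and condition on its type. Let $Z_t=\omega_{t-k:t}Y_t$, and let
$\mu=\E[Z_t]$, which by stationarity does not depend on $t$. Let $\F_s$ be the
history up to and including $S_s$, before $W_s$ is drawn. Define functions on
the state space by $h_0=\E_\pi[Y_t\mid S_t=\cdot\,]$ and
\[
h_j=Ph_{j-1}\quad(1\le j\le k),\qquad h_j=P_0h_{j-1}\quad(j>k).
\]
Write $\osc h=\max h-\min h$.

\begin{lemma}\label{lem:cond}
For $k<t\le T$ and $1\le s\le t$,
\begin{equation}\label{eq:cond}
\E[Z_t\mid\F_s]=\omega_{t-k:s-1}\,h_{t-s}(S_s).
\end{equation}
Moreover, $\E[\omega_{t-k:t}]=1$, $|h_j|\le M_1$ and $\osc h_j\le2M_1\rho^j$.
\end{lemma}

Taking $s=t-k$ shows that $\mu$ is an average of values of $h_k$. So is
$V_i(\pi)=dh_0=dh_k$, where $d$ is the stationary law of $P$. Hence
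\begin{equation}\label{eq:bias}
|\mu|\le M_1,\qquad |\mu-V_i(\pi)|\le2M_1\rho^k.
\end{equation}

The weight $\omega_{t-k:t}$ has mean one and is at most $L^{k+1}$, so
$\E[Z_t^2]\le M_2L^{k+1}$. Also,
$\widetilde Y_t=\E[Y_t\mid S_t,W_t,S_{t+1}]$ satisfies
$\E[|\widetilde Y_t|\mid S_t,W_t]\le M_*$ under either definition of $M_*$. Thus
any function $\xi$ of $(S_{1:t+1},W_{1:t})$ satisfies
\[
|\E[Z_t\xi]|=|\E[\omega_{t-k:t}\widetilde Y_t\,\xi]|\le M_*\|\xi\|_\infty .
\]
We use this with $\xi_j=\E[Z_{t+j}\mid\F_{t+1}]=\omega_{t+j-k:t}\,h_{j-1}(S_{t+1})$,
which has mean $\mu$. For $j\le k$, the weight in $\xi_j$ has $k+1-j$ factors.
For $j>k$ it is empty, and so $|\xi_j-\mu|\le\osc h_{j-1}$. Therefore
\[
\Cov(Z_t,Z_{t+j})=\E[Z_t\xi_j]-\mu^2=\E[Z_t(\xi_j-\mu)]\le
\begin{cases}
M_1M_*L^{k+1-j}, & 1\le j\le k,\\
2M_1M_*\rho^{j-1}, & j>k.
\end{cases}
\]
Summing the two geometric series, the unit's average
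$\hV_i=(T-k)^{-1}\sum_{t>k}Z_t$ has variance at most
\[
\sigma^2=\frac1{T-k}\Big(\Gamma L^k+\frac{4M_1M_*\rho^k}{1-\rho}\Big).
\]

Given all the types, the $\hV_i$ are independent, so \eqref{eq:bias} bounds the
mean-squared error for $\overline V(\pi)$ by $4M_1^2\rho^{2k}+\sigma^2/n$. This
is \eqref{eq:upper}. Unconditionally, the $\hV_i$ are i.i.d., with mean within
$2M_1\rho^k$ of $V(\pi)$ and variance at most
$\sigma^2+\Var(\mu)\le\sigma^2+M_1^2$. This gives the bound for $V(\pi)$, and
consistency follows. \qed

\section{Lower Bounds via Independent Coin Tosses}\label{sec:lower}

Consider two actions $\{0,1\}$ and no covariates. Let $\pi$ always take action
$1$, and let $\pi_0$ take it with probability $1/L$, so that
Assumption~\ref{as:overlap} holds. Let $\mathcal I$ be the class of types that
satisfy Assumptions~\ref{as:mix} and~\ref{as:mom}. We observe $n$ independent
stationary trajectories of the same type $I\in\mathcal I$, and estimate its
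long-term value $V(I)$ under $\pi$.

\begin{theorem}\label{thm:lower}
If $nT\ge M_2/(2M_1^2)$, then
\[
\inf_{\hV}\sup_{I\in\mathcal I}\E^I\big[(\hV-V(I))^2\big]\ \ge\
\frac14\,M_1^{2(1-\alpha)}M_2^{\alpha}\,(nT)^{-\alpha}.
\]
\end{theorem}

The exponent matches Corollary~\ref{cor:rate}. Taking $n=1$ gives Theorem~3.1 of
\citet{hu2023}, which asserts the bound for large $T$ with the smaller constant
$M_1^{2(1-\alpha)}(M_2-M_1^2)^\alpha/(16e)$.

\subsection{Proof of Theorem \ref{thm:lower}}

We construct two types $I_\theta$, $\theta=\pm1$. The hidden state
$H_t=(J_t,R_t)$ consists of a counter $J_t\in\{0,\ldots,Q\}$ and a sign
$R_t\in\{\pm1\}$. To make the chain mix, action $1$ sends it with probability
$1-\rho$ straight to level $Q$, with a new sign that leans toward $\theta$. The
probability mass below level $Q$ serves as a reserve, which we spend on signs
$-\theta$ to cancel this lean exactly. Action $0$ refills the reserve, and it
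lasts for $Q$ periods. Only a longer run of ones can reveal anything about
$\theta$.

\paragraph{The instances.}
Fix an integer $Q\ge0$ and $0<\eps\le\rho^Q$. Let $\nu_0$ and $\nu_\theta$ be
the laws on $\{\pm1\}$ with means $0$ and $\theta\eps$, and let $\delta$ denote
a point mass. The reserve after $j$ periods, and the corresponding law of the
counter, are
\[
p_j=\eps(\rho^{j-Q}-1),\qquad \lambda_j=p_j\delta_j+(1-p_j)\delta_Q
\qquad(0\le j\le Q).
\]
We have $1>p_0>\cdots>p_Q=0$ and
\begin{equation}\label{eq:ids}
\rho p_j=p_{j+1}+(1-\rho)\eps\quad(j<Q),\qquad\quad
\nu_\theta+\eps\delta_{-\theta}=(1+\eps)\nu_0.
\end{equation}
For a sign $r$, define laws that either keep it or redraw it:
\[
K_j(r)=\frac{\rho(1-p_j)\delta_r+(1-\rho)(1+\eps)\nu_0}{1-p_{j+1}}\quad(j<Q),
\qquad K_Q(r)=\rho\delta_r+(1-\rho)\nu_\theta.
\]
After action $0$, the next state is drawn from $\lambda_0\otimes\nu_0$. After
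action $1$, it is drawn from the following kernel, in which
$d=\delta_Q\otimes\nu_\theta$:
\begin{equation}\label{eq:P}
\begin{aligned}
P((Q,r),\cdot)&=(1-\rho)\,d+\rho\,\delta_{(Q,r)},\\
P((j,r),\cdot)&=(1-\rho)\,d+\frac{(1-\rho)\eps}{p_j}\,\delta_{(Q,-\theta)}
+\frac{p_{j+1}}{p_j}\,\delta_{j+1}\otimes K_j(r)\qquad(j<Q).
\end{aligned}
\end{equation}
The first identity in \eqref{eq:ids} shows that $K_j(r)$ and the rows of $P$
have mass one. The outcome is
\[
Y_t=(M_2/M_1)\,B_tR_t,
\]
where the $B_t$ are independent Bernoulli$(M_1^2/M_2)$ variables, independent of
all states and actions.

Given the state and action, $Y_t$ has mean $M_1R_t$ and second moment $M_2$.
Every row of $P$ contains $(1-\rho)d$, so $P$ contracts total variation by the
factor $\rho$. So does $P_0$, because $(f-f')P_0=L^{-1}(f-f')P$. Thus
$I_\theta\in\mathcal I$. Since $dP=d$, its value is
$V(I_\theta)=\theta M_1\eps$.

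\paragraph{The law of the data.}
The actions are i.i.d. To realize the stationary start, extend them to $t\le0$,
let $\tau$ be the last time $t\le0$ with $W_t=0$, and run the chain from
$H_{\tau+1}\sim\lambda_0\otimes\nu_0$. Then $H_1$ has law
$d_0=\sum_{m\ge0}(1-L^{-1})L^{-m}(\lambda_0\otimes\nu_0)P^m$, which satisfies
$d_0P_0=d_0$. Let $D_t$ be the number of consecutive ones among the actions
immediately before period $t$, capped at $Q$.

\begin{lemma}\label{lem:signs}
Given all the actions, $(R_t)_{t>\tau}$ is a Markov chain, with
$R_{t+1}\sim\nu_0$ if $W_t=0$ and $R_{t+1}\sim K_{D_t}(R_t)$ if $W_t=1$.
\end{lemma}

We may therefore generate the data without the counter. In each period the sign
is either kept or redrawn, with probabilities that depend on the actions but not
on $\theta$. A redraw is \emph{biased}, with law $\nu_\theta$, if $W_t=1$ and
$D_t=Q$. All other redraws are fair.

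Let $\G$ record, for all units, the actions, the variables $B_t$, the times of
the redraws and the values of the fair ones. Its law does not depend on
$\theta$. It determines the number $N$ of distinct biased draws that appear in a
nonzero observed outcome. Given $\G$, the data are a function of these $N$
i.i.d.\ $\nu_\theta$ signs, and the function is the same for both values of
$\theta$.

Action $0$ forces a fair redraw, so $R_t$ can come from a biased draw only if
$W_{t-Q-1}=\cdots=W_{t-1}=1$. It is seen in period $t$ only if $B_t=1$. Hence
\begin{equation}\label{eq:N}
\E[N]\le nT\,L^{-(Q+1)}M_1^2/M_2.
\end{equation}

\paragraph{The two-point bound.}
Condition on $\G$, and let $f_\theta=\nu_\theta^{\otimes N}$ and $v=M_1\eps$.
For any estimator, let $e_\theta=\sum_z(\hV(z)-\theta v)^2f_\theta(z)$ be its
conditional risk, where $z$ ranges over $\{\pm1\}^N$. We have
$\sum_z\sqrt{f_+f_-}=(1-\eps^2)^{N/2}$, so the triangle and Cauchy--Schwarz
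inequalities give
\[
2v(1-\eps^2)^{N/2}\le\sum_z\big(|\hV-v|+|\hV+v|\big)\sqrt{f_+f_-}
\le\sqrt{e_+}+\sqrt{e_-}.
\]
Thus $(e_++e_-)/2\ge v^2(1-\eps^2)^N\ge v^2(1-\eps^2N)$. Averaging over $\G$,
\begin{equation}\label{eq:two}
\max_{\theta=\pm1}\E^{I_\theta}\big[(\hV-V(I_\theta))^2\big]
\ge M_1^2\eps^2\big(1-\eps^2\E[N]\big).
\end{equation}
Now choose
\[
\kappa=\frac{t_0}{t_0\zeta_\pi+2}\log\frac{2nTM_1^2}{M_2}\ge0,\qquad
Q=\lfloor\kappa\rfloor,\qquad \eps=\rho^\kappa.
\]
By \eqref{eq:N}, $\eps^2\E[N]\le\rho^{2\kappa}L^{-\kappa}nTM_1^2/M_2=1/2$. The
right side of \eqref{eq:two} is then at least
$\frac12M_1^2(2nTM_1^2/M_2)^{-\alpha}$, and the theorem follows because
$2^{-\alpha}\ge1/2$. \qed

\section{Discussion}

The two proofs produce the exponent in the same way. Mixing limits the effect of
actions taken more than $k$ periods ago to order $\rho^k$, and the behavior
policy may follow the target for that long in only about $nTL^{-k}$ periods. A
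bias of size $\rho^k$ becomes detectable in that many coin tosses when
$nTL^{-k}\rho^{2k}$ is of order one.

Our instances also bear on a question in a footnote to Section~3.2 of
\citet{hu2023}: does the lower bound persist when the stationary laws of the
hidden state under $\pi$ and $\pi_0$ have a bounded ratio? It does. By
\eqref{eq:P}, $d_0=d_0P_0\ge L^{-1}(1-\rho)d$, so Theorem~\ref{thm:lower} holds
unchanged over the types with $d\le\{L/(1-\rho)\}\,d_0$.\footnote{We have an
unconfirmed recollection of an online manuscript that treats this question using
a hidden depth and sign, but we cannot give a reference. We claim no priority
for this consequence, or for attaching a sign to the counter.} Like the original
instances, ours use of order $\log(nT)$ hidden states, so they do not settle the
rate when the number of hidden states is bounded.

\appendix
\section{Proofs of the Lemmas}\label{sec:lemmas}

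\subsection{Proof of Lemma \ref{lem:cond}}

By Assumptions~\ref{as:ign} and~\ref{as:overlap}, any integrable function $g$ of
$(Y_s,S_{s+1})$ satisfies
\begin{equation}\label{eq:step}
\E[\omega_{s:s}\,g\mid\F_s]=\E_\pi[g\mid S_s].
\end{equation}
Taking $g=1$ repeatedly gives $\E[\omega_{t-k:t}]=1$, and taking $g=Y_t$ gives
\eqref{eq:cond} for $s=t$. Now suppose that \eqref{eq:cond} holds at $s+1$, and
condition it on $\F_s$. If $s\ge t-k$, the weight contains the factor
$\omega_{s:s}$, and \eqref{eq:step} replaces $\omega_{s:s}h_{t-s-1}(S_{s+1})$
with $(Ph_{t-s-1})(S_s)$. If $s<t-k$, the weight is empty, and we obtain
$(P_0h_{t-s-1})(S_s)$. In both cases this is $h_{t-s}(S_s)$, which proves
\eqref{eq:cond}.

Finally, $|h_0|\le M_1$, and transition matrices preserve this bound. For any
states $x,x'$, Assumption~\ref{as:mix} gives
$|(Ph)(x)-(Ph)(x')|\le\frac12\|\delta_xP-\delta_{x'}P\|_1\osc h\le\rho\osc h$,
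and likewise for $P_0$. Hence $\osc h_j\le2M_1\rho^j$. \qed

\subsection{Proof of Lemma \ref{lem:signs}}

We first check the intertwining relation
\begin{equation}\label{eq:inter}
(\lambda_j\otimes\delta_r)P=\lambda_{\min(j+1,Q)}\otimes K_j(r).
\end{equation}
For $j=Q$, it is the first line of \eqref{eq:P}. For $j<Q$, the left side equals
\[
p_{j+1}\,\delta_{j+1}\otimes K_j(r)
+\delta_Q\otimes\big\{(1-\rho)(\nu_\theta+\eps\delta_{-\theta})
+\rho(1-p_j)\delta_r\big\}.
\]
By the second identity in \eqref{eq:ids}, the measure in braces is
$(1-p_{j+1})K_j(r)$. This proves \eqref{eq:inter}.

Now condition on all the actions. We show by induction that $J_t$ has law
$\lambda_{D_t}$ given $R_{\tau+1},\ldots,R_t$. This holds at $t=\tau+1$. If it
holds at $t$, then given the same signs, $(J_{t+1},R_{t+1})$ has law
$\lambda_0\otimes\nu_0$ when $W_t=0$, and law
$\lambda_{D_{t+1}}\otimes K_{D_t}(R_t)$ when $W_t=1$, by \eqref{eq:inter}. Both
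are product measures with first factor $\lambda_{D_{t+1}}$, which continues the
induction. Their second factors are the claimed transitions of the sign. \qed

\end{document}
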